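\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Scal}{\mathcal S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Stability Constants and Limiting Spectra for Largest Small Polygons}
\author{Claude}
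\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every even \(n\ge6\), we prove that the area deficit of any simple, positively oriented \(n\)-gon of diameter at most one is at least \(\kappa_n>0\) times the squared Euclidean distance from its vertex tuple to the set of area maximisers. The best constant satisfies \(n^3\kappa_n\to5\pi^3/24\). Within distance \(1/12\) of the maximisers, the best constant is asymptotic to \(5\pi^3/n^3\).

At a maximiser, for every even \(n\ge6\), all multipliers are positive and all \(n-3\) eigenvalues of the reduced Hessian are negative. For fixed \(k\), the \(k\)-th largest eigenvalue is asymptotic to \(-10\pi^3\lceil k/2\rceil^2/n^3\). We also find the limiting distribution of the rescaled spectrum. The proofs use no machine computation.
\end{abstract}
\maketitle

\section{Prelude}

How far can the vertices of a polygon of diameter at most one lie from an optimal position, if its area is almost as large as possible? A polygon satisfying the diameter bound is called small. We answer the question, with the asymptotically best constant, for simple small polygons with an even number \(n\) of vertices.

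Reinhardt~\cite{reinhardt} showed that the regular polygon has the largest area for odd \(n\), but not for even \(n\ge6\). The hexagon was settled by Graham~\cite{graham} and the octagon by Audet et al.~\cite{audet}. Foster and Szab\'o~\cite{fs} proved that, for even \(n\ge6\), the unit distances of a maximiser form an \((n-1)\)-cycle with one pendant edge. Mossinghoff~\cite{moss} and Bingane and Mossinghoff~\cite{bm} constructed nearly optimal polygons. Recently Trela~\cite{trela} proved that the maximiser is unique up to congruence for every even \(n\ge8\), using an auxiliary function with negative definite Hessian. On that basis he described its asymptotic shape and area~\cite{trela2}.

The closest work on stability is that of Ayala Hoffmann and L\'opez Guti\'errez \cite[Theorem~7.1]{al}. For even \(6\le n\le64\), they certify by interval arithmetic a stationary polygon \(Q_n\) with positive multipliers and a simple negative reduced spectrum. They deduce a quadratic loss of area in a neighbourhood of \(Q_n\), whose radius falls from about \(6\times10^{-4}\) to \(3\times10^{-9}\) over this range.

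We use the same distance and remove the restrictions on \(n\) and on the radius. Let \(A_n\) be the maximal area, and let \(d(x)\) be the distance in \((\R^2)^n\) from \(x\) to the set of labelled maximisers. Theorem~\ref{thm:main} shows that, for even \(n\ge6\), the best constant in
\[
\Acal(x)\le A_n-\kappa_n\,d(x)^2,
\]
over all simple, positively oriented small \(n\)-gons, is positive and satisfies
\[
\kappa_n\sim\frac{5\pi^3}{24n^3}.
\]
For \(d(x)\le1/12\) the best constant is asymptotically \(24\) times larger. The local constant comes from sliding the vertices along the boundary in a slowly varying way. The global constant comes from polygons with a thin slit.

We also prove that the multipliers of a maximiser are positive and its reduced spectrum is negative for every even \(n\ge6\). As \(n\to\infty\), we determine the upper edge and the distribution of this spectrum. The asymptotic statements come without explicit thresholds, and we do not extend the simplicity of the eigenvalues found in~\cite{al}.

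Sections~2--4 express the area as a minimum of explicit functions and compute its first two variations. Section~5 describes polygons of nearly maximal area, and Section~6 proves the sharp local estimate. Section~7 contains the main theorem and a comparison with the certified spectra.

\section{Small polygons and antipodal graphs}

Throughout, \(n\ge6\) is even, \(\theta=\pi/n\), and \(\R^2=\mathbb C\). Norms without subscripts are Euclidean.

\begin{definition}
A small \(n\)-gon is a cyclic tuple \(x\in(\R^2)^n\) with \(|x_i-x_j|\le1\) for all \(i,j\). Its area is \(\Acal(x)=\frac12\sum_i\det(x_i,x_{i+1})\). Let \(\Scal_n\) be the set of simple, positively oriented small \(n\)-gons, \(A_n\) the maximum of \(\Acal\) on \(\Scal_n\), and \(\Mcal_n\) the set of maximisers. Put
\[
D(x)=A_n-\Acal(x),\qquad d(x)=\min_{c\in\Mcal_n}\norm{x-c}.
\]
We write \(\dist(x,c)\) for the distance from \(x\) to the orbit of \(c\) under orientation preserving motions.
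\end{definition}

The area of the convex hull attains a maximum over small \(n\)-gons. A maximising hull has \(n\) extreme points, since otherwise one could add a point just outside the midpoint of a side. Hence \(A_n\) exists, bounds all these hull areas, and is attained only by strictly convex polygons. By~\cite{graham,trela}, \(\Mcal_n\) is a single congruence class, but our proofs do not use this. We use the following two results.

\begin{theorem}[Foster and Szab\'o~\cite{fs}]\label{thm:fs}
For \(c\in\Mcal_n\), the graph of pairs at distance one is of Graham type, that is, an \((n-1)\)-cycle with one pendant edge.
\end{theorem}

\begin{theorem}[Mossinghoff~\cite{moss}; see {\cite[Section~3]{bm}}]\label{thm:moss}
As \(n\to\infty\),
\[
A_n\ge\frac\pi4-\frac5{48}n\theta^3-q_1\theta^3-O(\theta^4),
\qquad q_1=\frac{5545-456\sqrt{114}}{5808}<0.1165.
\]
\end{theorem}

We recall the second order framework of~\cite{al}. Let \(E(c)\) be the set of active pairs of \(c\), those at distance one, and let \(g_{ij}(x)=|x_i-x_j|^2-1\). The polygon \(c\) is stationary if \(\nabla\Acal(c)=\sum_{E(c)}\lambda_{ij}\nabla g_{ij}(c)\) for some real multipliers. In that case put
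\[
Q_c(v)=D^2\Acal[v,v]-2\sum_{E(c)}\lambda_{ij}|v_i-v_j|^2.
\]
Let \(\Ical(c)\) be the common kernel of the active gradients, and \(R(c)\) the space of infinitesimal motions, which lies in the kernel of \(Q_c\). The reduced spectrum consists of the eigenvalues of \(Q_c\) on \(\Ical(c)\cap R(c)^\perp\). If the active gradients are independent, the active equalities define a manifold \(\Ncal\) near \(c\) with tangent space \(\Ical(c)\). Then \(Q_c(v)\) is the second derivative of \(\Acal\) along any curve in \(\Ncal\) with initial velocity \(v\). A dot denotes a first variation.

We need two optimality facts, both for independent active gradients.
\begin{enumerate}[label=(O\arabic*)]
\item At a local maximum of a smooth objective among small \(n\)-gons, the multipliers exist and are nonnegative. The Hessian of the Lagrangian is nonpositive on every \(v\) such that \(Dg_{ij}[v]\le0\) for all active pairs, with equality whenever \(\lambda_{ij}>0\) \cite[Theorems~12.1 and~12.5]{nw}.
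\item If \(c\) is stationary with positive multipliers and negative reduced spectrum, there is \(\kappa>0\) with \(\Acal(x)\le\Acal(c)-\kappa\dist(x,c)^2\) for all small \(x\) near \(c\) \cite[Theorem~4.8]{al}.
\end{enumerate}

Let \(x\in\Scal_n\) be strictly convex, and turn two parallel supporting lines counterclockwise through a half turn. The pair of contact vertices changes once for each side. In each such \emph{step}, one vertex moves to its successor and the other, the \emph{pivot}, stays fixed. The steps of two parallel sides are taken in either order. We obtain a cyclic list of \(n\) \emph{antipodal pairs}, which includes every pair at distance one.

A \emph{run} is a maximal string of steps with the same pivot. Successive pivots lie on opposite lines, and the half turn exchanges the lines, so the number \(N\ge3\) of runs is odd. Each vertex either is the pivot of exactly one run or belongs to only one pair. Thus the antipodal pairs form a cycle through the pivots \(y_j\), \(j\in\Z/N\), together with \(n-N\) pendant edges. During run \(j\), the moving vertex follows the boundary from \(y_{j-1}\) to \(y_{j+1}\).

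Let \(\alpha_i>0\) be the angle subtended at the pivot by the side of step \(i\), and let \(\Theta_j\) be the sum of these angles over run \(j\). Then \(\sum\alpha_i=\sum\Theta_j=\pi\), and the cycle edges are
\[
z_j=y_j-y_{j-1}=(-1)^jr_je^{\ii\varphi_j},\qquad r_j>0,\qquad\varphi_{j+1}=\varphi_j+\Theta_j.
\]
The gradients \(\nabla g_{ij}\) of the antipodal pairs are independent. Indeed, in a linear relation the pendant coefficients vanish, and the two cycle edges at each pivot are not parallel.

Let \(\zeta_i,\zeta_i'\) be the vectors from the pivot to the moving vertex before and after step \(i\). Expanding each term of \(\Acal\) about its pivot gives the polynomial identity
\begin{equation}\label{eq:area}
\Acal=\frac12\sum_i\det(\zeta_i,\zeta_i')+\sum_j\det(y_j,y_{j+1}).
\end{equation}

\begin{definition}
A strictly convex \(x\in\Scal_n\) is \emph{saturated} if its \(n\) antipodal pairs have length one. For such a polygon and any choice of origin, put
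\[
u_j=|y_j|^2,\qquad s_j=\tfrac12(u_j-u_{j-1}),\qquad b_j=\det(y_j,y_{j-1}).
\]
\end{definition}

Every maximiser is saturated, with \(N=n-1\), by Theorem~\ref{thm:fs}. In a saturated polygon \(\Theta_j\le\pi/3\), since \(|y_{j+1}-y_{j-1}|\le1\). Writing \(-y_j\) in the frames of the two cycle edges at \(y_j\) gives
\begin{equation}\label{eq:frame}
p+\ii b_j=e^{\ii\Theta_j}(p'-\ii b_{j+1}),\qquad p=\tfrac12+s_j,\quad p'=\tfrac12-s_{j+1},\quad u_j=p^2+b_j^2.
\end{equation}
In particular,
\begin{equation}\label{eq:feet}
p\sin\Theta_j=b_{j+1}+b_j\cos\Theta_j,\qquad p'\sin\Theta_j=b_j+b_{j+1}\cos\Theta_j.
\end{equation}
For \(t\in\R^N\), define
\[
\Gcal(t)=\sum_j\frac{(t_j^2+t_{j+1}^2)\cos\Theta_j+2t_jt_{j+1}}{\sin\Theta_j},
\qquad
F(\alpha,t)=\frac12\sum_i\sin\alpha_i-2\sum_jt_j+\Gcal(t).
\]

\begin{lemma}\label{lem:majorant}
The form \(\Gcal\) is nonnegative. A saturated polygon satisfies \(\Acal(x)=F(\alpha,b)\le F(\alpha,t)\) for every \(t\). Moreover \(\partial_tF(\alpha,b)=0\), and \(\partial_{\alpha_i}F(\alpha,b)=\frac12\cos\alpha_i-u_j\) when step \(i\) belongs to run \(j\).
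\end{lemma}

\begin{proof}
Let \(f(\varphi_j)=(-1)^jt_j\), with \(f''+f=0\) between these points. Then \(f(\varphi+\pi)=-f(\varphi)\), and \(\Gcal(t)=\int_0^\pi(f'^2-f^2)\ge0\) by Wirtinger's inequality.

By \eqref{eq:feet}, \(\partial_{t_j}\Gcal(b)=2(\frac12+s_j)+2(\frac12-s_j)=2\). Thus \(b\) is a critical point, and hence a minimum, of the convex function \(F(\alpha,\cdot)\). Euler's identity gives \(\Gcal(b)=\sum b_j\), so \(F(\alpha,b)=\Acal(x)\) by \eqref{eq:area}. Finally,
\[
\partial_{\Theta_j}\Gcal(b)=-\frac{b_j^2+b_{j+1}^2+2b_jb_{j+1}\cos\Theta_j}{\sin^2\Theta_j}=-(p^2+b_j^2)=-u_j.\qedhere
\]
\end{proof}

The half angle formulae give \(F=\frac12\sum\sin\alpha_i-\sum\Psi_j\), where
\begin{equation}\label{eq:psi}
\Psi_j=\frac12\tan\frac{\Theta_j}2\,\bigl(1+(t_j-t_{j+1})^2\bigr)-\frac12\cot\frac{\Theta_j}2\,\Bigl(t_j+t_{j+1}-\tan\frac{\Theta_j}2\Bigr)^2.
\end{equation}

\section{First variation and positive multipliers}

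For maximisers with \(n\ge8\), the next lemma is due to Trela \cite[Section~4]{trela}. We give a short proof which includes \(n=6\).

\begin{lemma}\label{lem:centre}
Let \(c\) be saturated and stationary, with \(N=n-1\). The steps of run \(j\) have a common angle \(\vartheta_j\). There are an origin and a constant \(C\) such that
\[
u_j=\tfrac12\cos\vartheta_j-C,\qquad b_j>0\qquad(j\in\Z/N).
\]
\end{lemma}

\begin{proof}
Differentiating \(\sum z_j=0\) and summing by parts shows that \(v\mapsto\dot\alpha\) maps \(\Ical(c)\), with kernel \(R(c)\), onto the space where \(\sum\dot\alpha_i=0\) and \(\sum y_j\dot\Theta_j=0\). By stationarity and Lemma~\ref{lem:majorant}, there are \(C\in\R\) and \(w\in\R^2\) with \(\frac12\cos\alpha_i-|y_j|^2=C+\langle w,y_j\rangle\) for each step \(i\) of each run \(j\). Moving the origin to \(-w/2\) and changing \(C\) proves everything except \(b_j>0\).

Since \(\vartheta_j\le\pi/3\), we have \(|s_j|\le1/8\). If \(b_j\le0\), then
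\[
\tfrac12(1-\cos\Theta_{j-1})>u_{j+1}-u_{j-1}
=(1+2s_j)(1-\cos\Theta_j)-2b_j\sin\Theta_j\ge\tfrac34(1-\cos\Theta_j).
\]
Hence \(\Theta_{j-1}>\Theta_j\). The same argument at \(y_{j-1}\), applied to \(u_{j-2}-u_j\), gives the opposite inequality.
\end{proof}

We always use this origin for such a polygon. To study the multipliers, we cut the cycle at one edge and rotate some of the others.

\begin{lemma}\label{lem:open}
Let \(x\in\Scal_n\) be strictly convex, with \(N\ge5\), and let \(I\subseteq\{1,\dots,N-1\}\). Define \(v\) by \(\dot y_0=0\), by \(\dot z_j=\ii r_je^{\ii\varphi_j}\) for \(j\in I\), and by \(\dot z_j=0\) for the other \(j\in\{1,\dots,N-1\}\). Each pendant vertex moves with its pivot. Then \(v\) preserves to first order the length of each antipodal pair other than \(z_0\), and
\[
D^2\Acal[v,v]\ge\sum_{\substack{j,k\in I\\ j<k}}
\bigl(2-\mathbf 1_{k=j+1}-\mathbf 1_{j=1}-\mathbf 1_{k=N-1}\bigr)r_jr_k\sin(\varphi_k-\varphi_j).
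\]
\end{lemma}

\begin{proof}
The first assertion is immediate. Since \(D^2\Acal[v,v]=2\Acal(v)\), we may use \eqref{eq:area}. Its second sum contributes \(2\sum_{1\le j<k\le N-1}\det(\dot z_j,\dot z_k)\). In its first sum, a run with several steps contributes zero, and a run \(j\) with one step contributes \(-\det(\dot z_j,\dot z_{j+1})\). Substitute \(\dot z_0=\dot z_N=-\sum_{j\in I}\dot z_j\), and use \(\det(\dot z_j,\dot z_k)=r_jr_k\sin(\varphi_k-\varphi_j)>0\) for \(j<k\) in \(I\).
\end{proof}

\begin{proposition}\label{prop:multipliers}
All multipliers of a maximiser \(c\in\Mcal_n\) are positive.
\end{proposition}

\begin{proof}
They are nonnegative by (O1). The pendant multiplier is positive, because the area gradient at the pendant vertex is nonzero. Let \(\lambda_j\) be the multiplier of \(z_j\).

Fix \(j\), write \(\Theta=\Theta_j\), and temporarily take coordinates with \(y_j=0\) and \(y_{j\pm1}=e^{\pm\ii\Theta/2}\). The boundary neighbours of \(y_j\) are \(x_\pm=e^{\pm\ii\Theta/2}(1-e^{\pm\ii\vartheta_{j\pm1}})\), and \(\nabla_{y_j}\Acal=-\frac\ii2(x_+-x_-)\). Stationarity at \(y_j\) reads
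\[
2\lambda_je^{-\ii\Theta/2}+2\lambda_{j+1}e^{\ii\Theta/2}+2\lambda'
=\sum_\pm\sin\frac{\vartheta_{j\pm1}}2\,e^{\pm\ii(\Theta+\vartheta_{j\pm1})/2}.
\]
Here \(\lambda'\) is the pendant multiplier if \(y_j\) carries the pendant edge, and is zero otherwise. Taking real parts and using \(\cos\frac{\Theta+\vartheta}2\le\cos\frac\Theta2\cos\frac\vartheta2\), we get
\begin{equation}\label{eq:pairsum}
2(\lambda_j+\lambda_{j+1})\le\tfrac12(\sin\vartheta_{j-1}+\sin\vartheta_{j+1}).
\end{equation}
Multiplying by \(e^{\pm\ii\Theta/2}\) and taking imaginary parts gives
\[
\sin^2\frac{\vartheta_{j\mp1}}2\le\sin\frac{\vartheta_{j\pm1}}2\sin\Bigl(\Theta+\frac{\vartheta_{j\pm1}}2\Bigr)<\sin^2\frac{\Theta+\vartheta_{j\pm1}}2.
\]
Thus \(\vartheta_{j\mp1}<\Theta_j+\Theta_{j\pm1}\). All run angles are at most \(\pi/3\), so
\begin{equation}\label{eq:ratio}
\sin\vartheta_{j\mp1}\le\sin(\Theta_j+\Theta_{j\pm1}).
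\end{equation}

Suppose that a cycle multiplier vanishes, and index the cycle so that it is \(\lambda_0\). Apply Lemma~\ref{lem:open} with \(I=\{1,2,3,4\}\). All coefficients there are nonnegative, and those of the pairs \((1,3)\), \((2,3)\), \((2,4)\) are at least one. By \eqref{eq:pairsum} and \eqref{eq:ratio} at \(j=1,3\),
\begin{align*}
Q_c(v)&\ge\sin(\Theta_1+\Theta_2)+\sin\Theta_2+\sin(\Theta_2+\Theta_3)
-\tfrac12\sin\vartheta_0-\sin\vartheta_2-\tfrac12\sin\vartheta_4\\
&\ge\tfrac12\sin(\Theta_1+\Theta_2)+\tfrac12\sin(\Theta_2+\Theta_3)>0.
\end{align*}
One of \(\pm v\) does not lengthen \(z_0\) to first order. This contradicts (O1).
\end{proof}

\section{Second variation and nondegeneracy}

\begin{theorem}\label{thm:squares}
Let \(c\) be as in Lemma~\ref{lem:centre} and let \(v\in\Ical(c)\). Then
\begin{align}
-Q_c(v)&=\frac12\sum_i\sin\alpha_i\,\dot\alpha_i^2+\sum_j\dot u_j\dot\Theta_j\label{eq:second}\\
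&=\frac12\sum_i\sin\alpha_i\,\dot\alpha_i^2+2\sum_j\frac{b_jb_{j+1}}{\sin\Theta_j}\dot\Theta_j^2+2\Gcal(\dot s).\notag
\end{align}
In particular, the reduced spectrum is negative.
\end{theorem}

\begin{proof}
Along a curve in \(\Ncal\), Lemma~\ref{lem:majorant} gives \(\dot\Acal=\frac12\sum\cos\alpha_i\,\dot\alpha_i-\sum u_j\dot\Theta_j\). Differentiate again at \(c\). By Lemma~\ref{lem:centre}, the terms with second derivatives add up to \(C\sum\ddot\alpha_i=0\). This proves the first equality.

Differentiating \eqref{eq:frame} gives
\[
b_j\dot\Theta_j=\dot b_{j+1}\sin\Theta_j+\dot p'\cos\Theta_j-\dot p,\qquad
b_{j+1}\dot\Theta_j=\dot b_j\sin\Theta_j+\dot p\cos\Theta_j-\dot p',
\]
where \(\dot p=\dot s_j\) and \(\dot p'=-\dot s_{j+1}\). Combine the second relation with \(\frac12\dot u_j=p\dot p+b_j\dot b_j\) and \eqref{eq:feet} to obtain
\begin{equation}\label{eq:radial}
\tfrac12\dot u_j\sin\Theta_j=b_jb_{j+1}\dot\Theta_j+b_{j+1}\dot s_j-b_j\dot s_{j+1}.
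\end{equation}
Multiply by \(\dot\Theta_j/\sin\Theta_j\), and use both relations in the last two terms:
\[
\tfrac12\dot u_j\dot\Theta_j=\frac{b_jb_{j+1}}{\sin\Theta_j}\dot\Theta_j^2
+\dot s_j\dot b_j-\dot s_{j+1}\dot b_{j+1}
+\frac{(\dot s_j^2+\dot s_{j+1}^2)\cos\Theta_j+2\dot s_j\dot s_{j+1}}{\sin\Theta_j}.
\]
Summation proves the second equality. Negativity follows because \(b_j>0\), \(\Gcal\ge0\), and \(\dot\alpha=0\) only on \(R(c)\).
\end{proof}

We shall construct test vectors from the radial variables \(u_j\), which were introduced in~\cite{trela}.

\begin{lemma}\label{lem:radial}
Let \(c\) be as in Lemma~\ref{lem:centre}. Given \(\dot u\in\R^N\), define \(\dot\Theta\) by \eqref{eq:radial}, with \(\dot s_j=\frac12(\dot u_j-\dot u_{j-1})\). If \(\sum\dot\Theta_j=0\), these variations come from a vector \(v\in\Ical(c)\) that keeps the pendant edge on the bisector. It can be chosen linearly in \(\dot u\).
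\end{lemma}

\begin{proof}
The triangles \((0,y_{j-1},y_j)\) are nondegenerate and equally oriented, since \(b_j>0\). Vary their radial sides, keep their bases of length one, and glue them in succession. The angle at each \(y_j\) varies according to the local identity \eqref{eq:radial}. The chain closes to first order exactly when the sum of the angles at the origin, \(N\pi-\sum\Theta_j\), has zero variation.
\end{proof}

\section{Polygons of nearly maximal area}

In this section and the next, \(n\) is sufficiently large. Error terms refer to \(n\to\infty\) and are uniform in the polygons. We write \(a\asymp b\) if \(a/b\) lies between two positive absolute constants.

The first lemma refines Reinhardt's method of bounding the perimeter and then applying an isoperimetric inequality.

\begin{lemma}\label{lem:rough}
Let \(H\) be a convex polygon of diameter at most one, with area \(|H|\ge\pi/4-4\theta^2\), side lengths \(\ell_i\) and perimeter \(P\). Then \(0\le\pi-P=O(\theta^2)\), and the following hold after a motion.
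\begin{enumerate}[label=\textup{(\roman*)}]
\item The boundary point at arc length \(t\) from a given vertex is \(\frac12e^{2\ii t}+O(\theta)\).
\item A point of \(H\) within \(O(\theta)\) of the supporting line with outer unit normal \(\mathbf n\) equals \(\mathbf n/2+O(\sqrt\theta)\).
\item \(\pi/4-|H|\ge\frac5{48}\sum\ell_i^3-o(\theta^3)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The body \(H-H\) lies in the unit disc, and its boundary consists of two translates of each side of \(H\). The outward perpendicular half strips over these segments have disjoint interiors. They meet the unit circle in arcs of length at least \(2\arcsin(\ell_i/2)\). Hence
\[
P+\tfrac1{24}\sum\ell_i^3\le\sum2\arcsin(\ell_i/2)\le\pi.
\]
Since \(|H|\le P^2/(4\pi)\le P/4\), both \(\pi-P\) and \(\sum\ell_i^3\) are \(O(\theta^2)\). It follows that \(\sum\ell_i^5=O(\theta^{10/3})\).

Bonnesen's inequality \(P^2-4\pi|H|\ge\pi^2(R-r)^2\) for the circumradius \(R\) and inradius \(r\) (see~\cite{osserman}) shows that both are \(\frac12+O(\theta)\). With the incentre as origin, all boundary points therefore have modulus \(\frac12+O(\theta)\), and (ii) follows. Radial projection to the incircle shortens both a boundary arc and its complement, while \(P=2\pi r+O(\theta)\). So the length of an arc is half its polar angle, up to \(O(\theta)\). This gives (i).

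Attach to each side, outside \(H\), the minor segment of a circle of radius \(\frac12\). It has area \(\ell_i^3/6+O(\ell_i^5)\), and its arc has length
\[
\arcsin\ell_i=2\arcsin(\ell_i/2)+\ell_i^3/8+O(\ell_i^5).
\]
The isoperimetric inequality for the resulting region gives
\[
|H|+\tfrac16\sum\ell_i^3\le\tfrac\pi4+\tfrac1{16}\sum\ell_i^3+o(\theta^3),
\]
which is (iii).
\end{proof}

By (ii), all exterior angles and run angles of \(H\) are \(O(\sqrt\theta)\), and \(r_j=1-o(1)\). Now put
\[
\chi(a)=\tfrac5{48}(a^3-3a+2)=\tfrac5{48}(a-1)^2(a+2),\qquad\chi(0)=\tfrac5{24}.
\]
If \(H\) has at most \(n\) sides, list their lengths as \(\theta a_1,\dots,\theta a_n\), adding zeros if necessary. Then \(\sum a_i=n-O(\theta)\). By (iii) and Theorem~\ref{thm:moss},
\begin{equation}\label{eq:budget}
\sum_i\chi(a_i)\le\frac{\pi/4-|H|}{\theta^3}-\frac{5n}{48}+o(1)\le\frac{A_n-|H|}{\theta^3}+0.1165.
\end{equation}
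If \(A_n-|H|\le\theta^3/25\), the right side is less than \(0.157<\chi(0)\). In that case \(H\) has exactly \(n\) sides, all of length \(\asymp\theta\).

For a saturated polygon, define \(\beta\in\R^N\) and \(M\in\R^N\) by
\[
\beta_j+\beta_{j+1}=\Theta_j/2,\qquad M_j=\beta_j-\beta_{j+1}.
\]
The solution \(\beta\) exists and is unique because \(N\) is odd.

\begin{lemma}\label{lem:structure}
Let \(x\) be saturated, with \(D(x)\le\theta^3/25\). Then \(N=n-1\), \(\alpha_i\asymp\theta\), \(\beta_j\asymp\theta\), and
\[
\sum_i(\alpha_i/\theta-1)^2+\sum_j(\beta_j/\theta-\tfrac14)^2=O(1).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:majorant} with \(t=\beta\), together with \eqref{eq:psi}, gives
\[
\frac\pi4-\Acal(x)\ge\sum_i\frac{\alpha_i^3}{12}+\sum_j\Bigl(\frac{\Theta_j^3}{48}+\frac{\Theta_jM_j^2}4\Bigr)-O\Bigl(\sum_j\Theta_j^5\Bigr).
\]
As \(\Theta_j=o(1)\), this first yields \(\sum\Theta_j^3=O(\theta^2)\), so the error term is \(o(\theta^3)\). For a run \(j\) with \(L\) steps, put \(a_i=\alpha_i/\theta\), \(\sigma=\Theta_j/\theta\) and \(m=M_j/\theta\). Define its cost to be
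\[
\sum_{i\text{ in the run}}\Bigl(\frac{a_i^3}{12}-\frac{5a_i}{16}+\frac5{24}\Bigr)+\frac{\sigma^3}{48}+\frac{\sigma m^2}4.
\]
By Theorem~\ref{thm:moss}, the total cost is less than \(0.157\).

Each cost is at least \(\sum\chi(a_i)+\sigma m^2/4\ge0\). Hence \(a_i\asymp1\), and the sums of \((a_i-1)^2\) over all steps and of \(m^2\) over all runs are bounded. Using \(\sum a_i^3\ge\sigma^3/L^2\) and minimising over \(\sigma\ge0\), we find that the cost is also at least
\[
C_{L,l}=\frac{5L}{24}\Bigl(1-\sqrt{\frac5{4+lL^2}}\Bigr)
\]
with \(l=1\). Now \(C_{L,1}>0.23\) for \(L\ge3\), and \(C_{2,1}>0.087\). So no run has more than two steps, and at most one has two. Since \(n-N\) is odd, exactly one does. The identity \(\beta_j/\theta=\sigma/4+m/2\) now gives the asserted bound on the sums of squares.

It remains to bound \(\beta_j\) from below. Suppose that \(\beta_j\le\varepsilon\theta\), with \(\varepsilon>0\). Both adjacent runs then have \(|m|\ge\sigma/2-2\varepsilon\), so they cost at least \(C_{L,4}-O(\varepsilon)\). The total cost is therefore at least
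\[
\min\{C_{2,4},\ 2C_{1,4}+C_{2,1}\}-O(\varepsilon)>0.174-O(\varepsilon).
\]
This is impossible for a sufficiently small absolute \(\varepsilon\).
\end{proof}

For such a polygon, call \(j\) \emph{good} if run \(j\) has one step and the numbers \(\Theta_j/\theta-1\), \(\beta_j/\theta-\frac14\), \(\beta_{j+1}/\theta-\frac14\) have modulus at most \(\theta^{1/4}\). All but \(O(\theta^{-1/2})\) indices are good.

The next lemma is all we need about the shape of a maximiser. A much finer description, with the same linear recurrence, is given in~\cite{trela2}.

\begin{lemma}\label{lem:regular}
For \(c\in\Mcal_n\), we have \(b_j+b_{j+1}=\Theta_j/2+O(\theta^3)\) and \(b_j=\beta_j+O(\theta^2)\). After a motion, \(c_l=\frac12e^{2\ii l\theta}+O(\theta)\) for every \(l\).
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:centre} and~\ref{lem:structure} give \(s_j=O(\theta^2)\). By \eqref{eq:feet}, \(b_j+b_{j+1}=(1+s_j-s_{j+1})\tan(\Theta_j/2)\). This proves the first estimate, and an alternating sum around the odd cycle proves the second.

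Write \(b_j=\theta(\frac14+\varepsilon_j)\). Then \(\sum\varepsilon_j^2=O(1)\) and \(\sum\varepsilon_j=O(1)\). For a run with one step, \(\vartheta_j/\theta=1+2\varepsilon_j+2\varepsilon_{j+1}+O(\theta^2)\). Since \(b_j^2=\frac12(u_{j-1}+u_j)-\frac14-s_j^2\), Lemma~\ref{lem:centre} shows that \(b_j^2+(\vartheta_{j-1}^2+\vartheta_j^2)/8\) is independent of \(j\), up to \(O(\theta^4)\). Expanding gives
\[
\varepsilon_{j-1}+3\varepsilon_j+\varepsilon_{j+1}=K+\rho_j,\qquad\sum|\rho_j|=O(1),
\]
with \(K\) independent of \(j\). Summing over the cycle gives \(NK=O(1)\). Summing over an interval then shows that every partial sum of the \(\varepsilon_j\) is \(O(1)\).

The boundary arc from \(y_{j-1}\) to \(y_{j+1}\) has length \(2(b_j+b_{j+1})+O(\theta^3)\). For \(l\le N\), the arc from \(y_0\) to \(y_{2l}\) therefore has length \(l\theta+O(\theta)\), and it consists of \(l\) or \(l+1\) sides. Apply Lemma~\ref{lem:rough}(i).
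\end{proof}

\section{Local stability with the sharp constant}

For a sequence \(\eta\) on \(\Z/m\) with mean \(\bar\eta\), let \(T\eta\) be the sequence of mean zero with \((T\eta)_{j+1}-(T\eta)_j=\eta_j-\bar\eta\). On the Fourier mode of frequency \(l\ne0\), the operator \(T\) acts by a factor of modulus \(1/|2\sin(l\pi/m)|\). It sends a coordinate vector to a sawtooth. Let \(\Pi_k\) be the projection to the frequencies \(|l|<k\). For fixed \(k\ge1\) and \(m\in\{n-1,n\}\), we obtain
\begin{equation}\label{eq:T}
\norm{(1-\Pi_k)T\eta}\le\frac{1+o(1)}{2k\theta}\norm{\eta-\bar\eta},\qquad
\norm{T\eta}\le\sqrt{\frac n{12}}\,\norm\eta_1,\qquad\norm{T\eta}_\infty\le\norm\eta_1.
\end{equation}
Note that \(\Pi_1T=0\).

\begin{proposition}\label{prop:fine}
Fix \(k\ge1\). Let \(c\in\Mcal_n\), and let \(x\) be saturated with \(D=D(x)\le\theta^3/25\). Suppose that their pendant vertices have the same label, so that their runs correspond. Put \(\gamma=\Theta(x)-\Theta(c)\) and \(\omega=T\gamma\). Then
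\[
\dist(x,c)\le(1+o(1))\Bigl(\frac{D}{5k^2\theta^3}\Bigr)^{1/2}+\frac12\norm{\Pi_k\omega}.
\]
\end{proposition}

\begin{proof}
Put \(h=\alpha(x)-\alpha(c)\) and \(\xi=\beta(x)-\beta(c)\), so that \(\gamma_j=2(\xi_j+\xi_{j+1})\). For \(0\le\tau\le1\), let \(\alpha(\tau)\), \(\Theta(\tau)\), \(\beta(\tau)\) and \(M(\tau)\) be the linear interpolations from \(c\) to \(x\). Consider
\[
f(\tau)=F\bigl(\alpha(\tau),\,b(c)+\tau\xi\bigr).
\]
Lemmas~\ref{lem:majorant} and~\ref{lem:centre} give \(f(0)=A_n\), \(f'(0)=C\sum h_i=0\) and \(f(1)\ge\Acal(x)\). Thus
\[
D\ge-\int_0^1(1-\tau)f''(\tau)\,d\tau.
\]

Let \(t=b(c)+\tau\xi\). By Lemma~\ref{lem:regular}, \(t_j+t_{j+1}-\Theta_j(\tau)/2\) is a constant of size \(O(\theta^3)\), and \(t_j-t_{j+1}-M_j(\tau)\) is a constant of size \(O(\theta^2)\). Also \(\Theta_j(\tau)\asymp\theta\) and \(M_j(\tau)=O(\theta)\). Hence \eqref{eq:psi} takes the form
\[
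\Psi_j=\frac{\Theta_j}4+\frac{\Theta_j^3}{48}+\frac{\Theta_j(t_j-t_{j+1})^2}4+R_j,
\]
where the second derivatives of \(R_j\) in the variables \(\Theta_j\) and \(t_j-t_{j+1}\) are \(O(\theta^3)\). Since \(\Theta_j^3/48+\Theta_jM_j^2/4=\frac23(\beta_j^3+\beta_{j+1}^3)\), it follows that
\[
-f''(\tau)=\frac12\sum_i\alpha_i(\tau)h_i^2+4\sum_j\bigl(\beta_j(\tau)\xi_j^2+\beta_{j+1}(\tau)\xi_{j+1}^2\bigr)+O(\theta^2)(\norm h^2+\norm\xi^2).
\]
All the weights are \(\asymp\theta\), by Lemma~\ref{lem:structure}. Therefore
\begin{equation}\label{eq:coercive}
\norm h^2+\norm\xi^2=O(D/\theta).
\end{equation}
Let \(J\) be the set of indices that are good for both polygons. Since \(\xi_j^2+\xi_{j+1}^2\ge\gamma_j^2/8\), we also have
\[
D\ge(1-o(1))\,\theta\sum_{j\in J}\Bigl(\frac{\gamma_j^2}4+\frac{\xi_j^2+\xi_{j+1}^2}2\Bigr)\ge\Bigl(\frac5{16}-o(1)\Bigr)\theta\sum_{j\in J}\gamma_j^2.
\]
Apply the first bound in \eqref{eq:T} to \(\gamma\mathbf 1_J\), and the second to the rest of \(\gamma\). The rest has \(O(\theta^{-1/2})\) nonzero entries, so it contributes \(O(\theta^{-3/4})\norm\gamma=o(\theta^{-3/2})\sqrt D\). Hence
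\begin{equation}\label{eq:omega}
\tfrac12\norm{(1-\Pi_k)\omega}\le(1+o(1))\bigl(D/(5k^2\theta^3)\bigr)^{1/2}.
\end{equation}

We now pass from angles to vertices. Rotate \(x\) so that \(\varphi_j(x)-\varphi_j(c)=\omega_j\). Then \(\norm{z(x)-z(c)}\le\norm\omega\), and \(\norm\omega_\infty=O(\sqrt n\norm\xi)\). For either polygon, let \(m_j=y_j-z_j/2\) be the midpoint of the \(j\)-th cycle edge, and put \(w_j=m_j-\ii\beta_jz_j\). From \(z_{j+1}=-e^{\ii\Theta_j}z_j\) we get
\[
w_{j+1}-w_j=z_je^{\ii\Theta_j/2}\Bigl[M_j\sin\frac{\Theta_j}2+\ii\Bigl(\frac{\Theta_j}2\cos\frac{\Theta_j}2-\sin\frac{\Theta_j}2\Bigr)\Bigr].
\]
The bracket is \(O(\theta^2)\), and its first derivatives in \(\Theta_j,M_j\) are \(O(\theta)\). So the increments for \(x\) and \(c\) differ by \(O(\theta)(|\xi_j|+|\xi_{j+1}|)+O(\theta^2)\norm\omega_\infty\). Translate \(x\) so that \(w_0(x)=w_0(c)\), and sum these differences. This gives \(w_j(x)-w_j(c)=O(\norm\xi)\), and then \(m_j(x)-m_j(c)=O(\norm\xi)\), for every \(j\). The pendant vertices differ by \(O(\norm\omega_\infty+\norm h+\norm\xi)\). Thus
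\[
\dist(x,c)\le\tfrac12\norm\omega+O(\sqrt n)(\norm h+\norm\xi).
\]
By \eqref{eq:coercive} the last term is \(O(\theta^{-1})\sqrt D\), and \eqref{eq:omega} completes the proof.
\end{proof}

To reach polygons that are not saturated, we solve a penalised problem, in the spirit of the selection principle of Cicalese and Leonardi~\cite{cl}.

\begin{proposition}\label{prop:local}
If \(x\in\Scal_n\) and \(D(x)\le\theta^3/25\), then \(D(x)\ge(5-o(1))\,\theta^3d(x)^2\).
\end{proposition}

\begin{proof}
By \eqref{eq:budget}, the hull of \(x\) has \(n\) vertices, so \(x\) is strictly convex. Let \(\tilde x\) maximise \(\Acal(\cdot)-\theta^2\norm{\cdot-x}^2\) over the closure of the set of strictly convex members of \(\Scal_n\). Then
\begin{equation}\label{eq:prox}
D(\tilde x)+\theta^2\norm{\tilde x-x}^2\le D(x).
\end{equation}
In particular \(\norm{\tilde x-x}=O(\sqrt\theta)\). Again by \eqref{eq:budget}, \(\tilde x\) is strictly convex, with sides of length \(\asymp\theta\). It is therefore a local maximiser of the penalised objective among all small \(n\)-gons, and (O1) applies. Give the inactive pairs multiplier zero. Pairing the multiplier identity with \((\tilde x_i-\tilde x_1)_i\) shows that the multipliers add up to \(\Acal(\tilde x)+o(1)\le\pi/4+o(1)\).

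We claim that \(\tilde x\) is saturated. Its interior angles are obtuse, so the area gradient at each vertex has size \(\asymp\theta\). The gradient of the penalty is \(O(\theta^{5/2})\). Thus every vertex lies in an active pair, and all pendant pairs are active.

Suppose that a cycle edge, say \(z_0\), is inactive. Since the run angles are \(o(1)\), there are \(j,k\) with \(\varphi_j-\varphi_0=\pi/4+o(1)\) and \(\varphi_k-\varphi_0=3\pi/4+o(1)\). Take \(v\) from Lemma~\ref{lem:open} with \(I=\{j,k\}\). The three indicators there vanish, and \(\norm v^2\le4n\). The Hessian of the Lagrangian on \(v\) is at least
\[
2-o(1)-2(\lambda_j+\lambda_k)-8n\theta^2\ge2-\pi/2-o(1)>0,
\]
contrary to (O1). This proves the claim.

Apply Proposition~\ref{prop:fine} with \(k=1\) to \(\tilde x\) and a suitably relabelled maximiser. With \eqref{eq:prox} and the Cauchy--Schwarz inequality, it gives
\[
D(x)\ge(5-o(1))\theta^3d(\tilde x)^2+\theta^2\norm{\tilde x-x}^2\ge(5-o(1))\theta^3\bigl(d(\tilde x)+\norm{\tilde x-x}\bigr)^2.
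\]
The last bracket is at least \(d(x)\).
\end{proof}

\section{The main theorem and the limiting spectra}

\begin{theorem}\label{thm:main}
Let \(n\ge6\) be even and let \(c\in\Mcal_n\). All limits are taken as \(n\to\infty\) through even integers.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.5\baselineskip]
\item \emph{Nondegeneracy:} the \(n\) active gradients at \(c\) are independent, all multipliers are positive, and the reduced eigenvalues satisfy \(\nu_1\le\dots\le\nu_{n-3}<0\).

\item \emph{Spectral edge:} for every fixed \(k\ge1\), the \(k\)-th largest eigenvalue satisfies
\[
n^3\nu_{n-2-k}\longrightarrow-10\pi^3\lceil k/2\rceil^2.
\]

\item \emph{Spectral distribution:} the empirical distribution of \(n\nu_1,\dots,n\nu_{n-3}\) converges weakly to the law of \(-2\pi\bigl(\sin^2t+\sin^2(t/2)\bigr)\), with \(t\) uniform on \([0,\pi]\).

\item \emph{Local stability:} there are numbers \(\varepsilon_n\to0\) such that
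\[
\Acal(x)\le A_n-\frac{5\pi^3-\varepsilon_n}{n^3}\,d(x)^2\qquad\bigl(x\in\Scal_n,\ d(x)\le\tfrac1{12}\bigr).
\]
This fails if \(5\pi^3\) is increased, or if the radius \(1/12\) is replaced by \(3/2\).

\item \emph{Global stability:} the largest constant \(\kappa_n\) such that
\[
\Acal(x)\le A_n-\kappa_n\,d(x)^2\qquad\text{for all }x\in\Scal_n
\]
is positive, and \(n^3\kappa_n\to5\pi^3/24\). In particular, \(\inf_nn^3\kappa_n>0\).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
Part (i) follows from Section~2, Proposition~\ref{prop:multipliers} and Theorem~\ref{thm:squares}. For (ii), write \(\mu_l=-\nu_{n-2-l}\). It suffices to prove, for fixed \(k\), that
\[
(10k^2-o(1))\theta^3\le\mu_{2k-1}\le\mu_{2k}\le(10k^2+o(1))\theta^3.
\]

The condition \(\Pi_kT\dot\Theta=0\) defines a subspace of codimension at most \(2k-2\) in \(\Ical(c)\cap R(c)^\perp\). For \(v\) in this subspace, take a curve \(x(t)\) in \(\Ncal\) with initial velocity \(v\). As \(t\downarrow0\), with \(n\) fixed,
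\[
D(x(t))=-\tfrac12t^2Q_c(v)+o(t^2),\qquad\dist(x(t),c)=t\norm v+o(t),\qquad\Pi_k\omega=o(t).
\]
Proposition~\ref{prop:fine} gives \(-Q_c(v)\ge(10k^2-o(1))\theta^3\norm v^2\). The lower bound follows from the min--max principle.

For the upper bound, take \(\dot u=\theta f/8\), where the real sequence \(f\) on \(\Z/N\) has only frequencies \(|l|\le k\). The condition in Lemma~\ref{lem:radial} leaves a space of dimension at least \(2k\). Here \(\norm f_\infty=O(n^{-1/2})\norm f\) and \(\dot s_j=O(\theta^2)\norm f_\infty\). By \eqref{eq:radial} and Lemmas~\ref{lem:structure} and~\ref{lem:regular}, \(\dot\Theta_j-f_j\) is \(o(\norm f_\infty)\) for good \(j\), and \(O(\norm f_\infty)\) for all \(j\). Hence \(\norm{\dot\Theta-f}=o(\norm f)\), and in particular the constant component of \(f\) has norm \(o(\norm f)\). By \eqref{eq:second} and the Fourier description of \(T\),
\[
-Q_c(v)=\bigl(\tfrac12+\tfrac18+o(1)\bigr)\theta\norm f^2,\qquad\norm{T\dot\Theta}\ge\frac{1-o(1)}{2k\theta}\norm f.
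\]
Project \(v\) to \(R(c)^\perp\), which changes neither \(Q_c(v)\) nor \(\dot\Theta\). Since \(\dot\varphi-T\dot\Theta\) is constant,
\[
\norm{T\dot\Theta}\le\norm{\dot\varphi}=\norm{\dot z}\le2\norm v.
\]
Thus \(f\mapsto v\) is injective and \(-Q_c(v)\le(10k^2+o(1))\theta^3\norm v^2\). The min--max principle gives the upper bound.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Fix \(L\ge2\). Choose \((1-o(1))n/(L+4)\) disjoint strings of \(L+4\) consecutive good indices, and call the middle \(L\) indices of a string a block. Apply Lemma~\ref{lem:radial} to \(\dot u=\theta w/8\), with \(w\) supported in one block and \(\sum\dot\Theta_j=0\). The total angle at the origin across the block is unchanged, so we can keep all vertices outside the block fixed. This gives a subspace of \(\Ical(c)\) of dimension at least \(L-1\).

Write \(\dot y_j=\bigl(\dot u_j/(2u_j)+2\ii\tau_j\bigr)y_j\), with \(\tau_j\) real. We have \(u_j=\frac14+O(\theta^2)\) and \(y_j\overline{y_{j-1}}=-\frac14+O(\theta^2)-\ii b_j\). Differentiating \(|z_j|^2=1\), and using \eqref{eq:radial}, gives
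\[
\tau_j-\tau_{j-1}=\frac{w_{j-1}+w_j}4+o(\norm w),\qquad
\dot\Theta_j=\frac{w_{j-1}+2w_j+w_{j+1}}4+o(\norm w).
\]
As \(L\) is fixed, the first relation implies \(\norm w=O(\norm\tau)\). Thus \(\norm v^2=(1+o(1))\norm\tau^2\), and \eqref{eq:second} becomes
\[
-\frac{Q_c(v)}\theta=\frac12\sum_j(\tau_{j+1}-\tau_{j-1})^2+\frac12\sum_j(\tau_j-\tau_{j-1})^2+o(\norm\tau^2).
\]
The main term is a circulant form on \(\Z/(L+4)\), restricted to a subspace of codimension at most \(5\). The circulant has eigenvalues \(2\sin^2t+2\sin^2(t/2)\), with \(t=2\pi l/(L+4)\).

Different blocks are orthogonal for the inner product and for \(Q_c\), which couples only pivots whose indices differ by at most two. Their sum has codimension \((O(1/L)+o(1))n\) in \(\Ical(c)\). The spectrum of \(Q_c\) on \(\Ical(c)\) is the reduced spectrum together with three zeros. By Cauchy interlacing, restriction to a subspace changes the number of eigenvalues below any level by at most its codimension. Apply this to both restrictions, let \(n\to\infty\), and then let \(L\to\infty\).
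\end{proof}

\begin{proof}[Proof of \textup{(iv)} and \textup{(v)}]
If \(D(x)\le\theta^3/25\), the inequality in (iv) is Proposition~\ref{prop:local}. Otherwise it follows from \(5d(x)^2\le5/144<1/25\). A curve in \(\Ncal\) tangent to an eigenvector for \(\nu_{n-3}\) shows, by (ii), that \(5\pi^3\) cannot be increased. The assertion about the radius is proved in Step~4.

\smallskip
\emph{Step 1: \(\kappa_n>0\).}
Fix \(n\), and suppose that \(D/d^2\to0\) along a sequence in \(\Scal_n\setminus\Mcal_n\). Since \(d^2\le4n\), we have \(D\to0\). After translations, a subsequence converges to a tuple whose hull has area \(A_n\), and hence has \(n\) extreme points. The polygons in this subsequence are eventually strictly convex, so the limit belongs to \(\Mcal_n\). This contradicts (i) and (O2).

\smallskip
\emph{Step 2: deficits much larger than \(\theta^3\).}
Put \(\Delta=24D(x)/(5\theta^3)\). In Steps~2 and~3 we show that \(d(x)^2\le(1+o(1))\Delta\) along every sequence of polygons \(x\in\Scal_n\) with \(n\to\infty\). We may pass to subsequences. The case \(D(x)\le\theta^3/25\) is covered by Proposition~\ref{prop:local}, and \(D(x)\ge3\theta^2\) implies \(\Delta\ge4n\). So assume that \(\Delta\ge0.192\) and \(D(x)\le3\theta^2\).

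Let \(H\) be the hull of \(x\). Its extreme points occur in the same cyclic order on \(x\) and on \(\partial H\). Let \(Z\) be the set of indices of the other vertices, and \(k=|Z|\). For \(i\notin Z\), let \(\theta a_i\) be the length of the side of \(H\) ending at \(x_i\). For \(i\in Z\), put \(a_i=0\). Set
\[
\eta_i=a_i-1,\qquad W=\frac12\sum_{i\notin Z}\eta_i^2(a_i+2).
\]
Then \eqref{eq:budget} gives
\begin{equation}\label{eq:kW}
k+W\le\Delta+0.56.
\end{equation}
By Lemmas~\ref{lem:rough}(i) and~\ref{lem:regular}, a maximiser \(c\) can be placed so that
\begin{equation}\label{eq:place}
|x_i-c_i|\le\theta|(T\eta)_{i+1}|+O(\theta)\quad(i\notin Z),\qquad|x_i-c_i|\le1+O(\theta)\quad(i\in Z).
\end{equation}
Consequently
\begin{equation}\label{eq:dk}
d(x)^2\le(1+o(1))k+\bigl(\theta\norm{T\eta}+o(1)\bigr)^2.
\end{equation}

Write \(\eta=\eta'-\mathbf 1_Z\), so that \(\eta'\) vanishes on \(Z\) and \(\sum\eta_i'=k-O(\theta)\). Put
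\[
V=\norm{\eta'-\overline{\eta'}}^2=\norm{\eta'}^2-k^2/n+o(1).
\]
Since \(\sum a_i\le n\) and \(\sum a_i\eta_i'\ge\sum\eta_i'\), the Cauchy--Schwarz inequality gives \(\sum a_i\eta_i'^2\ge k^2/n-o(1)\). Hence
\[
W=\norm{\eta'}^2+\frac12\sum a_i\eta_i'^2\ge V+\frac{3k^2}{2n}-o(1).
\]
On the other hand, \eqref{eq:T} gives
\begin{equation}\label{eq:Teta}
\theta\norm{T\eta}\le\frac{\pi k}{\sqrt{12n}}+\Bigl(\frac12+o(1)\Bigr)\sqrt V.
\end{equation}
Another application of Cauchy--Schwarz yields
\[
\theta^2\norm{T\eta}^2\le\Bigl(\frac{\pi^2}{18}+\frac14+o(1)\Bigr)\Bigl(V+\frac{3k^2}{2n}\Bigr)\le W+o(1).
\]
Together with \eqref{eq:kW} and \eqref{eq:dk}, this settles the case \(\Delta\to\infty\).

\smallskip
\emph{Step 3: deficits of order \(\theta^3\).}
Suppose that \(\Delta\) is bounded. Then \(k\) and \(W\) are bounded, and \eqref{eq:dk} and \eqref{eq:Teta} give
\begin{equation}\label{eq:bounded}
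d(x)^2\le k+W/4+o(1).
\end{equation}
It suffices to prove \(d(x)^2\le\Delta+o(1)\). If \(k=0\), then \(W/4\le(\Delta+0.56)/4\le\Delta\), because \(\Delta\ge0.192\).

If \(k\ge1\), choose a side \([x_i,x_j]\) of \(H\) whose ends are joined in \(x\) by a chain with at least one intermediate vertex. Suppose first that \(|x_i-x_j|\le\theta^{3/2}\). Then \(a_j=o(1)\), so \(W\ge1-o(1)\). By \eqref{eq:kW} and \eqref{eq:bounded}, \(d(x)^2\le\Delta+0.56-0.75+o(1)\).

Suppose instead that \(|x_i-x_j|>\theta^{3/2}\). We claim that some intermediate vertex \(x_l\) lies within \(O(\theta^{3/2})\) of the line through this side. If none lies on the line, the chain and the side bound a simple polygon, a pocket of \(x\). Its area is at most \(|H|-\Acal(x)\le D(x)=O(\theta^3)\). A triangulation of the pocket contains a triangle with base \([x_i,x_j]\), and its apex is the required vertex.

By Lemma~\ref{lem:rough}(ii), \(|x_l-x_i|=o(1)\). Also \(|c_l-c_i|=O(k\theta)\), and \(|x_i-c_i|\le\theta\norm\eta_1+O(\theta)=o(1)\) by \eqref{eq:T} and \eqref{eq:place}. So the index \(l\in Z\) contributes \(o(1)\) to \eqref{eq:bounded}, in place of \(1\). Thus \(d(x)^2\le\Delta+0.56-1+o(1)\). We have proved \(\liminf n^3\kappa_n\ge5\pi^3/24\).

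\smallskip
\emph{Step 4: polygons with a slit.}
Fix an even \(k\ge2\), and let \(m=n-k-1\), which is odd. The regular \(m\)-gon \(x_1,\dots,x_m\) of diameter one has area
\[
\frac m2\Bigl(\sin\frac\pi m-\tan\frac\pi{2m}\Bigr)=\frac\pi4-\frac{5\pi^3}{48m^2}+O(m^{-4}).
\]
Remove from it a convex sliver of area less than \(\theta^4\), with vertices \(x_m,x_{m+1},\dots,x_n\). Here \(x_n\) lies on the side \([x_m,x_1]\), close to \(x_m\). The \(k\) points \(x_{m+1},\dots,x_{n-1}\) are interior points within \(\theta\) of the midpoint of the side opposite \(x_m\). The result is a polygon \(x\in\Scal_n\). The first inequality in \eqref{eq:budget} gives \(A_n\le\pi/4-5\pi^3/(48n^2)+o(\theta^3)\), so
\[
D(x)\le\bigl(\tfrac5{24}(k+1)+o(1)\bigr)\theta^3.
\]

Let \(\rho_l=\frac12e^{2\ii l\theta}\), and obtain \(\hat\rho\) from \(\rho\) by changing the signs of the entries \(m+1,\dots,n-1\). After a motion, \(x_l=\hat\rho_l+O(\theta)\) for every \(l\). Lemma~\ref{lem:regular}, which holds for every maximiser, gives \(d(x)=\dist(\hat\rho,\rho)+o(1)\). The sum \(\sum\hat\rho_l\overline{\rho_l}=(n-2k)/4\) is real and positive, and the centroid of \(\hat\rho\) has modulus at most \(k/n\). Therefore \(k-k^2/n\le\dist(\hat\rho,\rho)^2\le k\), and \(d(x)^2\to k\). It follows that
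\[
\limsup n^3\kappa_n\le\frac{5\pi^3}{24}\cdot\frac{k+1}k.
\]
Letting \(k\to\infty\) completes (v). For \(k=2\), we have \(d(x)\to\sqrt2<3/2\) and \(D(x)\le(\frac5{16}+o(1))\theta^3d(x)^2\). This completes (iv).
\end{proof}

\subsection{Comparison with the certified spectra}

The polygons \(Q_n\) of~\cite{al} are stationary and have diameter graphs of Graham type. By Lemma~\ref{lem:centre}, those with \(n\ge8\) give critical points of Trela's strictly concave function. They are therefore the global maximisers \cite[Theorem~3 and Lemma~9]{trela}. Table~\ref{tab:edge} rescales the two largest eigenvalues reported in~\cite{al}. By Theorem~\ref{thm:main}(ii), both quantities tend to \(10\). These data play no part in the proofs.

\begin{table}[htbp]
\caption{The two largest reduced eigenvalues of \(Q_n\), from~\cite{al}, rescaled.}
\label{tab:edge}
\centering
\begin{tabular}{lcccc}
\toprule
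 & \(Q_{16}\) & \(Q_{32}\) & \(Q_{48}\) & \(Q_{64}\)\\
\midrule
\(-n^3\nu_{n-3}/\pi^3\) & \(9.23\) & \(9.98\) & \(10.04\) & \(10.05\)\\
\(-n^3\nu_{n-4}/\pi^3\) & \(10.46\) & \(10.39\) & \(10.29\) & \(10.23\)\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
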